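\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{\bf Distributed Anytime Optimization with Separable Analytic Equality Constraints: Local Solvability and Optimal Rates under Bounded Overshoot}
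\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a network can minimize a sum of private costs, subject to separable real-analytic equality constraints with independent gradients, by means of a locally Lipschitz autonomous system that is distributed and anytime (feasible decisions stay feasible for all values of the auxiliary states). Near almost every feasible point, the answer depends on one number: the derived length $\nu$ of the distribution spanned by the feasible velocities of single neighborhoods. Stable convergence to the optimizer is achievable if and only if $\nu$ is finite. Among algorithms whose error and speed stay within a multiple of the initial error, the local rate can be exponential if $\nu=0$, and the best rate has exact order $t^{-1/\nu}$ if $1\le\nu<\infty$.
\end{abstract}

\section{Introduction}

Many networked systems must respect a constraint that involves all of their agents, although each agent talks to only a few others. Generators have to match a total demand, and a swarm may have to hold its centroid and its inertia. An optimization algorithm that drives such a system should be \emph{anytime}, that is, feasible throughout its execution.

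Mestres and Cort\'es~\cite{MC} posed the problem of finding a locally Lipschitz dynamical system that is distributed, anytime and convergent. They designed one for convex programs whose local subproblems remain feasible. Their sufficient condition for this asks that each agent be able to correct every constraint on its own, so it fails once there are more constraints than an agent has variables. Two basic questions remain. For which constraints and graphs can \emph{any} algorithm have the three properties, and how fast can it converge? We study both for equality constraints, affine or not.

\subsubsection*{Literature Review}
The design in~\cite{MC} builds on the safe gradient flow~\cite{AC}, and an earlier distributed anytime algorithm for economic dispatch appears in~\cite{CC}. The works~\cite{TLJD,LTWDJ} obtain exact convergence for linear constraints under local feasibility or rank conditions; see also~\cite{WZCG}. For nonlinear equalities, the distributed method of~\cite{RWSS} regulates the constraint violation to zero.

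The closest work is that of Wu, Magn\'usson and Johansson~\cite{WMJ}. For affine constraints, they require the null space of the constraint matrix to be spanned by vectors supported on neighborhoods. They give a feasible method under this condition, and note that it is necessary for schemes whose updates are sums of such vectors. Their condition is our case $\nu=0$. We show that, for affine constraints, it is necessary for every algorithm in our model, whatever its auxiliary dynamics. For nonlinear constraints it is not necessary.

Lie brackets have been used to realize global linear maps by local rules~\cite{CE} and to approximate saddle-point dynamics over digraphs~\cite{MGE}. Neither work concerns invariance of a coupled feasible set. Our tools come from nonholonomic control, where the need for time-varying feedback~\cite{Br,Co} and the failure of exponential stabilization by Lipschitz feedback~\cite{MM} are classical. Oscillating controls that approximate gradient flows are studied in~\cite{GZ}. Commutators of flows and coordinates of the second kind are standard~\cite{Je}. They are usually graded by the length of a bracket, whereas our rates depend on its nesting height.

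\subsubsection*{Statement of Contributions}
We consider separable real-analytic equality constraints with independent gradients. Algorithms are autonomous and locally Lipschitz, and they must preserve feasibility from every auxiliary state. Each agent observes its neighbors' decisions and may use what its neighbors know. We associate with the constraints and the graph a \emph{depth} $\nu\in\{0,1,\dots,\infty\}$. Our main result, Theorem~\ref{thm:main}, holds near every point of an open subset of full measure of the feasible set:
\begin{itemize}
\item If $\nu=\infty$, no such algorithm converges stably to the optimizer, even for quadratic costs.
\item If $\nu=0$, one of them converges exponentially.
\item If $1\le\nu<\infty$, one of them converges at rate $t^{-1/\nu}$ with \emph{bounded overshoot}, meaning that error and speed stay within a multiple of the initial error. No algorithm with bounded overshoot has a better worst-case rate.
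\end{itemize}
With suitably small parameters, the upper bounds hold at nondegenerate minimizers of general $C^2$ costs. If the feasible set is compact and a bracket condition holds everywhere, we also obtain convergence to the KKT set from every feasible decision and every auxiliary state. Finally, we reduce the finiteness of $\nu$ to a graph condition for generic polynomial constraints of high enough degree, and we compute $\nu$ for orthogonality constraints on a path. Inequality constraints are not treated.

\section{Preliminaries}

We write $D$ for the Jacobian and $\norm{\cdot}$ for the Euclidean norm. For vector fields $X,Y$ and a function $f$, let $Xf=Df\,X$ and $[X,Y]=DY\,X-DX\,Y$. The flow of $X$ is $e^{sX}$.

\subsubsection*{Bracket Trees}
Consider finitely many smooth vector fields $X_\alpha$. A \emph{tree} $I$ is either a leaf $\alpha$ or a pair $[J,J']$ of trees, in which case $X_I=[X_J,X_{J'}]$. Leaves have height $0$, and $\hgt[J,J']=1+\max\{\hgt J,\hgt J'\}$. The number of leaves of $I$ is $|I|$.

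\subsubsection*{Derived Flags}
The \emph{derived flag} of a smooth distribution $\Dc$ is given by $\Dc^0=\Dc$ and $\Dc^{k+1}=\Dc^k+[\Dc^k,\Dc^k]$. If the $X_\alpha$ span $\Dc$ and the ranks are constant, then $\Dc^k$ is spanned by the $X_I$ with $\hgt I\le k$. We use Frobenius' theorem in the following form. If a distribution is closed under brackets and has constant rank below the dimension of the manifold, then near each point it is annihilated by the nonzero differential of a smooth function.

\section{Problem Statement}\label{sec:problem}

The agents $V=\{1,\dots,N\}$, $N\ge2$, communicate over a connected undirected graph $\Gc$. The neighborhood $\Nc_i$ \emph{includes} $i$. Agent $i$ has a decision $x_i\in\real^n$ and a $C^2$ cost $f_i$, and the network seeks to solve
\begin{equation}\label{eq:problem}
\min_{x\in\real^{nN}} f(x)=\sum_{i=1}^N f_i(x_i)
\qquad\text{s.t.}\qquad
h(x)=\sum_{i=1}^N h_i(x_i)=0,
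\end{equation}
where $h_i:\real^n\to\real^q$ and $1\le q<nN$. A feasible trajectory cannot leave a connected component of $h^{-1}(0)$, so we fix one and call it $\Fc$.

\begin{assumption}[Regularity of the constraints]\label{as:reg}
Each $h_i$ is real-analytic, and $Dh$ has rank $q$ on $\Fc$.
\end{assumption}

This assumption is in force throughout. It makes $\Fc$ a closed, connected analytic submanifold of dimension $d=nN-q$. A local minimizer is \emph{nondegenerate} if the Hessian of $f|_\Fc$ is positive definite there.

The designer knows $\Gc$, $h$, and classes $\Cc_i$ from which the agents independently draw their costs. Agent $i$ may keep an auxiliary state $w_i$ in a Euclidean space $\Wc_i$ of any dimension. Let $\Cc=\prod_i\Cc_i$ and $\Wc=\prod_i\Wc_i$. An \emph{algorithm} assigns to each $f\in\Cc$ a locally Lipschitz system
\[
\dot x=F(x,w;f),\qquad \dot w=\tilde F(x,w;f).
\]
The information of agent $j$ is $(f_j,w_j,x_{\Nc_j})$. To test convergence we use the costs $f^a(x)=\frac12\norm{x-a}^2$ with $a\in\Fc$, whose unique optimizer is $a$. Let $U\subseteq\Fc$ be nonempty and relatively open, with $f^a\in\Cc$ for all $a\in U$. The algorithm
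\begin{enumerate}
\item[(i)] is \emph{distributed} if $F_i$ and $\tilde F_i$ depend only on the information of the agents in $\Nc_i$;
\item[(ii)] is \emph{anytime} if $\Fc\times\Wc$ is forward invariant for every $f\in\Cc$;
\item[(iii)] \emph{solves~\eqref{eq:problem} on $U$} if, for all $a\in U$ and $\epsilon>0$, every $x_0\in\Fc$ close enough to $a$ admits a $w_0$ such that, with cost $f^a$ and initial state $(x_0,w_0)$, the decision $x(t)$ stays within $\epsilon$ of $a$ and converges to $a$.
\end{enumerate}

Rates need a normalization, because a system with growing gains can run arbitrarily fast. For a given cost, the algorithm has \emph{bounded overshoot} at a minimizer $x^*$ if there are $w_0\in\Wc$, $K>0$ and a neighborhood $\Bc$ of $x^*$ in $\Fc$ such that the trajectories from $(x_0,w_0)$ satisfy
\begin{equation}\label{eq:overshoot}
\norm{x(t)-x^*}+\norm{\dot x(t)}\le K\norm{x_0-x^*}\qquad\text{for all } t\ge0,\ x_0\in\Bc.
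\end{equation}
Its \emph{worst-case error} is then $e(t)=\sup_{x_0\in\Bc}\norm{x(t)-x^*}$. Property~\eqref{eq:overshoot} holds, for instance, whenever $(x^*,w_0)$ is an exponentially stable equilibrium.

\begin{remark}[Scope of the model]
Requirement (ii) means that an agent can restart its memory or change its cost without endangering feasibility. For affine equalities, the algorithm of~\cite{MC} has this property under the rank condition given there. Our lower bounds do not apply to methods whose feasibility relies on a coordinated initialization or on an external common clock. They do remain valid if every agent observes all of $x$.
\end{remark}

\section{Limits on Distributed Anytime Algorithms}

We first identify the directions in which a network can safely move. We then show that every algorithm is bound by them.

\subsection{Local moves and depth}

For $S\subseteq V$, define
\[
\Kc_S(x)=\{v\in\ker Dh(x): v_i=0\text{ for } i\notin S\},
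\qquad
\Dc(x)=\sum_{j=1}^N\Kc_{\Nc_j}(x).
\]
A \emph{move} owned by agent $j$ is a smooth vector field on $\real^{nN}$ that is tangent to $\Fc$, depends only on $x_{\Nc_j}$, and has zero components outside $\Nc_j$.

Moves can be written explicitly. Let $r_j$ be the largest rank on $\Fc$ of the matrix $H_j=[Dh_i(x_i)]_{i\in\Nc_j}$. For each $r_j\times(r_j+1)$ submatrix of $H_j$, place its maximal minors, with alternating signs, in the coordinates of the selected columns, and put zeros elsewhere. (The empty minor is $1$.) For the resulting field $X$, each entry of $Dh\,X$ is, up to sign, either an $(r_j+1)$-minor of $H_j$ or a determinant with a repeated row. It therefore vanishes on $\Fc$. We call these fields \emph{cofactor moves}. By Cramer's rule, they span $\Kc_{\Nc_j}$ wherever $H_j$ has rank $r_j$.

Let $\Dc^k(x)$ be the span at $x$ of the trees of height at most $k$ in the cofactor moves, and let $d_k$ be its largest dimension on $\Fc$. A point of $\Fc$ is \emph{regular} if every $H_j$ has rank $r_j$ and every $\Dc^k$ has dimension $d_k$ there. The \emph{depth} is
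\[
\nu=\min\{k: d_k=d\},\qquad \min\emptyset=\infty .
\]

\begin{lemma}[Regular points]\label{lem:regular}
The regular points form an open dense subset of $\Fc$ of full measure. On this set, $(\Dc^k)$ is the derived flag of $\Dc$, and it stabilizes at a distribution closed under brackets.
\end{lemma}
\begin{proof}
Each rank condition fails only on the zero set of a nonzero analytic function on the connected manifold $\Fc$, which is closed and null. Choose $k\le d$ with $d_{k+1}=d_k$. On the open dense set where $\dim\Dc^k=d_k$, the distribution $\Dc^k$ is closed under brackets, so all later terms equal it. Hence only finitely many conditions are needed. At regular points the cofactor moves span $\Dc$, which gives the remaining claim.
\end{proof}

\subsection{Obstructions to convergence}

The next observation turns locality into a constraint on velocities.

\begin{lemma}[Admissible velocities]\label{lem:velocity}
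Every distributed anytime algorithm satisfies
\[
F(x,w;f)-F(x,w';f')\in\Dc(x)
\]
for all $x\in\Fc$, $w,w'\in\Wc$ and $f,f'\in\Cc$.
\end{lemma}
\begin{proof}
Replace $(f_j,w_j)$ by $(f_j',w_j')$, one agent at a time. Every intermediate choice lies in $\Cc\times\Wc$, so by (ii) every intermediate velocity lies in $\ker Dh(x)$. By (i), the replacement at $j$ changes only the components in $\Nc_j$. That change therefore lies in $\Kc_{\Nc_j}(x)$. Summing over $j$ gives the result.
\end{proof}

\begin{proposition}[Impossibility at infinite depth]\label{prop:impossible}
If $\nu=\infty$, no distributed anytime algorithm solves~\eqref{eq:problem} on any $U$.
\end{proposition}
\begin{proof}
Suppose one does. By Lemma~\ref{lem:regular} and Frobenius' theorem, there are a nonempty open $U'\subseteq U$ and a smooth $\phi:U'\to\real$ whose differential is nowhere zero and annihilates $\Dc$. By Lemma~\ref{lem:velocity}, the continuous function $\psi(x)=D\phi(x)F(x,w;f)$ does not depend on $(w,f)$.

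Each $a\in U'$ is the limit of some trajectory. Along it, $\phi(x(t))$ converges and its derivative tends to $\psi(a)$, so $\psi(a)=0$. Thus $\phi$ is constant along every trajectory that stays in $U'$. Since there are points $x_0$ arbitrarily close to $a$ with $\phi(x_0)\ne\phi(a)$, this contradicts (iii).
\end{proof}

At finite depth there is no conserved quantity, but there is one up to order $\nu$.

\begin{lemma}[An almost conserved quantity]\label{lem:almost}
Let $1\le\nu<\infty$ and let $a$ be regular. There are $C>0$ and a smooth function $\phi$ near $a$ in $\Fc$ such that $\phi(a)=0$, $D\phi(a)\ne0$, and
\[
|D\phi(x)v|\le C\norm{x-a}^\nu\norm{v}\qquad\text{for all } v\in\Dc(x).
\]
\end{lemma}
\begin{proof}
Choose a local frame $Y_1,\dots,Y_d$ of $T\Fc$ and integers $0=k_1\le\dots\le k_d=\nu$ such that $\{Y_i:k_i\le k\}$ is a frame of $\Dc^k$. The map
\[
\xi\mapsto e^{\xi_1Y_1}\circ\dots\circ e^{\xi_dY_d}(a)
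\]
defines coordinates near $a$. At the point with coordinates $\xi$, the coordinate field $\partial_i$ equals the pushforward
\[
(e^{\xi_1Y_1})_*\cdots(e^{\xi_{i-1}Y_{i-1}})_*Y_i .
\]
Expand this pushforward in the parameters $\xi$, keeping its point of evaluation fixed. Each Taylor coefficient of degree $k$ is a multiple of the result of bracketing $Y_i$ a total of $k$ times with fields among $Y_1,\dots,Y_{i-1}$. All these fields belong to $\Dc^{k_i}$, so the coefficient belongs to $\Dc^{k_i+k}$. The remainders are locally uniform in the point of evaluation. Consequently $\partial_i=\sum_jA_{ij}(\xi)Y_j$, where
\[
A(\xi)=\id+O(\norm\xi),\qquad A_{ij}(\xi)=O(\norm\xi^{k_j-k_i})\quad\text{if } k_j>k_i .
\]
For small $\xi\ne0$, the matrix with entries $\norm\xi^{k_i-k_j}A_{ij}$ is therefore the sum of the identity, a bounded strictly upper triangular matrix, and a term $O(\norm\xi)$. Its inverse is bounded, which gives $(A^{-1})_{ij}=O(\norm\xi^{k_j-k_i})$.

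Take $\phi=\xi_d$. For $k_i=0$ we get $Y_i\phi=(A^{-1})_{id}=O(\norm\xi^\nu)$, and these $Y_i$ form a frame of $\Dc$.
\end{proof}

\begin{proposition}[Lower bound on the rate]\label{prop:lower}
Let $1\le\nu<\infty$. Suppose that a distributed anytime algorithm has bounded overshoot at $a$ for the cost $f^a$, for every $a\in U$. Then at each regular $a\in U$ there is $c>0$ such that $e(t)\ge ct^{-1/\nu}$ for all large $t$.
\end{proposition}
\begin{proof}
Taking $x_0=a$ in~\eqref{eq:overshoot} shows that each $a\in U$ has a $w_0$ with $F(a,w_0;f^a)=0$. By Lemma~\ref{lem:velocity}, $F(x,w;f)\in\Dc(x)$ for all $x\in U$ and all $(w,f)$.

Fix a regular $a\in U$ and take $\phi$ from Lemma~\ref{lem:almost}. For small $\delta>0$, choose $x_0\in\Bc$ with $\phi(x_0)=\delta$ and $\norm{x_0-a}\le C\delta$. By~\eqref{eq:overshoot}, $|\frac{d}{dt}\phi(x(t))|\le C'\delta^{\nu+1}$ at all times. Given a large $t$, set $\delta=(2C't)^{-1/\nu}$. Then $\phi(x(t))\ge\delta/2$. The claim follows because $\phi$ is Lipschitz near $a$ and vanishes there.
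\end{proof}

\section{Design of Algorithmic Solution}

We now build algorithms that meet these limits. Depth zero needs only a filtered gradient flow, in the spirit of~\cite{WMJ}.

\begin{proposition}[Depth zero]\label{prop:zero}
Let $X_\alpha$ be finitely many moves, and let the owner of $X_\alpha$ store a scalar $c_\alpha$. The algorithm
\[
\dot x=-\sum_\alpha c_\alpha X_\alpha(x),\qquad \dot c_\alpha=X_\alpha f(x)-c_\alpha
\]
is distributed and anytime. If $x^*$ is a nondegenerate minimizer at which the moves span $T_{x^*}\Fc$, then $(x^*,0)$ is exponentially stable relative to $\Fc\times\Wc$.
\end{proposition}
\begin{proof}
The first claim follows from the definition of a move. In an orthonormal basis of $T_{x^*}\Fc$, let $P$ have columns $X_\alpha(x^*)$ and let $H$ be the Hessian of $f|_\Fc$. The linearization is $\dot\xi=-Pc$, $\dot c=P^\top H\xi-c$, so $\ddot\xi+\dot\xi+PP^\top H\xi=0$. The eigenvalues of $PP^\top H$ are positive. Hence $\xi$, and then $c$, decay exponentially.
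\end{proof}

For positive depth, fix finitely many moves $X_\alpha$ with owners $j(\alpha)$, a finite nonempty list $\Ic$ of trees, an integer $\ell\ge1$, and numbers $R,\Lambda>0$. A tree is \emph{short} if its height is at most $\ell$. The optimal rate will come from $\ell=\nu$.

Take a smooth function $\omega$ on $\real^n$ that equals $1$ on the ball of radius $R$ and $0$ outside the ball of radius $R+1$. Multiply each move of agent $j$ by $\prod_{i\in\Nc_j}\omega(x_i)$, keeping the notation $X_\alpha$. The moves and all their derivatives are now bounded. We work on the compact set
\[
\Qc=\{x\in\Fc:\norm{x_i}\le R+1\text{ for all } i\}.
\]
The class $\Cc_i$ consists of the costs whose gradient and Hessian are bounded by $\Lambda$ on the ball of radius $R+1$.

\subsection{Nested maneuvers}

Given a tree $I$, an integer $M\ge1$ and a step $s\in\real$, let $\sigma=\min\{1/M,|s|\}$. Assign the flow $e^{sX_\alpha}$ to the rightmost leaf of $I$ and the flow $e^{\sigma X_\alpha}$ to every other leaf, where $\alpha$ is the label of the leaf. For the other subtrees of $I$, define recursively
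\[
G_{[J,J']}=\big(G_{J'}^{-1}\circ G_J^{-1}\circ G_{J'}\circ G_J\big)^M .
\]
The \emph{maneuver} $G_I$ is a concatenation of at most $(4M)^{\hgt I}$ flows of moves. A commutator shrinks displacements of size $1/M$ to size $1/M^2$, and $M$ repetitions restore them before the next level. This is why the duration depends on the height of $I$ rather than on its number of leaves.

\begin{lemma}[Effect of a maneuver]\label{lem:maneuver}
There are $C,s_0>0$, independent of $M$, such that for $|s|\le s_0$ and all $x$,
\[
\norm{G_I(x)-x-\lambda sX_I(x)}\le C\lambda s^2,\qquad\text{where } \lambda=\min\{1,M|s|\}^{|I|-1}.
\]
Moreover, the whole path of the maneuver stays within $C|s|$ of $x$.
\end{lemma}
\begin{proof}
In this proof, $O(\eta)$ denotes a map whose $C^k$ norm is at most $C_k|\eta|$ for each fixed $k$ and all sufficiently small $|s|$, uniformly in $M$. Say that a diffeomorphism $g$ has \emph{type} $(\epsilon,Z)$ if $|\epsilon|\le|s|$ and $g^{\pm1}=\id\pm\epsilon Z+O(\epsilon s)$. The flows at the leaves have type $(s,X_\alpha)$ or $(\sigma,X_\alpha)$.

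First, let $g=\id+u$ and $g'=\id+u'$ have types $(\epsilon,Z)$ and $(\epsilon',Z')$. Then
\[
g'\circ g-g\circ g'=\int_0^1\big(Du'(\id+\tau u)\,u-Du(\id+\tau u')\,u'\big)\,d\tau
=\epsilon\epsilon'[Z,Z']+O(\epsilon\epsilon's).
\]
Compose both terms on the left with $(g\circ g')^{-1}=\id+O(s)$. By the mean value formula, this multiplies their difference by a matrix $\id+O(s)$. Hence
\[
g'^{-1}\circ g^{-1}\circ g'\circ g=\id+\epsilon\epsilon'[Z,Z']+O(\epsilon\epsilon's).
\]
Exchanging $g$ and $g'$ gives the inverse map. The commutator thus has type $(\epsilon\epsilon',[Z,Z'])$.

Second, let $g=\id+u$ have type $(\epsilon,Z)$ with $M|\epsilon|\le|s|$. We have $g^l-\id=\sum_{i<l}u\circ g^i$. By the chain rule, $\norm{u\circ G}_{C^k}\le C_k\norm{u}_{C^k}$ whenever $\norm{G-\id}_{C^k}\le1$. Induction on $l$ gives $g^l=\id+O(s)$, uniformly for $l\le M$. Therefore $u\circ g^l=\epsilon Z+O(\epsilon s)$. Summing, and arguing likewise for $g^{-1}$, shows that $g^M$ has type $(M\epsilon,Z)$.

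By induction over subtrees, $G_J$ has type $(\epsilon_J,X_J)$, with $\epsilon_{[J,J']}=M\epsilon_J\epsilon_{J'}$. Indeed, a left subtree $J$ never contains the rightmost leaf of $I$, so $|\epsilon_J|\le\sigma\le1/M$. This gives $M|\epsilon_J\epsilon_{J'}|\le|s|$, as the second step requires. Finally, $\epsilon_I=(M\sigma)^{|I|-1}s=\lambda s$.

Any point on the path of $G_{[J,J']}^{\pm1}$ is reached by a power of the commutator of order at most $M$, then at most three complete maneuvers of subtrees, and then one partial maneuver of a subtree (all possibly inverted). By the estimates above and induction, each of these moves the point by at most $C|s|$.
\end{proof}

\subsection{Interconnection of estimator and maneuvers}

The algorithm cycles through $\Ic$. For each tree it pauses to estimate $X_If$, and then executes $G_I$ with $s=-\gamma X_If$. It has two parameters, $\gamma\in(0,1]$ and $\rho\in(1,2]$.

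\emph{Schedule.} For $m=0,1,\dots$, let $M_m=\lceil4\rho^m\rceil$ and $L_m=M_m^\ell$. Round $m$ has one \emph{job} for each $I\in\Ic$. The job consists of a pause of length $L_m$, followed by one unit slot for each flow in $G_I$. It uses $M=M_m$ if $I$ is short and $M=1$ otherwise. Lay the jobs consecutively on the half-line $\theta\ge0$.

Fix a smooth $\beta\ge0$ with support in $[1/4,3/4]$ and integral $1$. On a slot $[k,k+1]$, set
\[
u_\alpha(\theta,c)=
\begin{cases}
\mp\beta(\theta-k)\,\gamma c &\text{if the slot calls for } e^{\pm sX_\alpha},\\
\pm\beta(\theta-k)\min\{1/M,\gamma|c|\} &\text{if the slot calls for } e^{\pm\sigma X_\alpha},
\end{cases}
\]
and let $u_\alpha=0$ in all other cases. Let $\chi_I:\real\to[0,1]$ be a Lipschitz function that vanishes outside the pauses of the jobs for $I$. Inside such a pause, it equals $0$ within distance $1/2$ of the ends and $1$ at distance at least $1$ from them.

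\emph{Estimator.} Let $S_I$ be the union of the neighborhoods of the owners of the leaves of $I$. The field $X_I$ is supported on $S_I$ and depends only on $x_{S_I}$. Hence $X_If$ is a known smooth function $\Gamma_I$ of the signals
\[
y_{kk}:=(x_k,\nabla f_k(x_k)),\qquad k\in S_I .
\]
Let $\Delta$ bound the graph distance between any two agents of any $S_I$. Agent $i$ keeps a copy $y_{ik}$ of $y_{kk}$ for each $k\ne i$ within distance $\Delta$. It reads this copy from a neighbor $\pi(i,k)$ that is one step closer to $k$. It also keeps a clock $\theta_i$ and a scalar register $c_i$.

Let $y_i=(y_{ik})_k$, and let $\Ic_i$ be the set of trees in which $i$ owns a leaf. The dynamics are
\begin{subequations}\label{eq:alg}
\begin{align}
\dot\theta_i&=1+\sum_{j\in\Nc_i}(\theta_j-\theta_i),\\
\dot y_{ik}&=y_{\pi(i,k)k}-y_{ik},\\
\dot c_i&=\sum_{I\in\Ic_i}\chi_I(\theta_i)\big(\Gamma_I(y_i)-c_i\big),\\
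\dot x&=\sum_\alpha u_\alpha(\theta_{j(\alpha)},c_{j(\alpha)})\,X_\alpha(x).
\end{align}
\end{subequations}

\begin{remark}[Memory and implementation]
Each agent stores two scalars, plus $2n$ for each other agent within distance $\Delta$. Since $X_{[J,J']}=0$ when $S_J\cap S_{J'}=\emptyset$, discarding zero brackets allows $\Delta=2^{k+1}$ for trees of height at most $k$. For bounded degree and height, the memory per agent is thus independent of $N$. The schedule is computed offline from $\Gc$ and $h$, and the clocks are unbounded. The length of a round and the constants below do depend on the network.
\end{remark}

\section{Invariance and Convergence Analysis}

We begin with feasibility, which requires no agreement among clocks or estimates.

\begin{lemma}[Feasibility from every auxiliary state]\label{lem:anytime}
Algorithm~\eqref{eq:alg} is locally Lipschitz, distributed and anytime. The set $\Qc\times\Wc$ is forward invariant. Solutions starting in it exist for all $t\ge0$, with $y$ and $c$ bounded.
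\end{lemma}
\begin{proof}
All functions in~\eqref{eq:alg} are locally Lipschitz. Only moves owned by agents $j\in\Nc_i$ contribute to $\dot x_i$, and their terms depend on $(w_j,x_{\Nc_j})$. The other equations use only neighbors' data. The velocity $\dot x$ is a combination of fields tangent to the closed submanifold $\Fc$, and $\dot x_i=0$ when $\norm{x_i}\ge R+1$. This proves both invariance claims. Each $y_{ik}$ and $c_i$ stays in the convex hull of its initial value and the past values of its input, so it is bounded. The clock dynamics are affine.
\end{proof}

The mean clock $\bar\theta$ advances at unit rate, and $\norm{\theta-\bar\theta\mathbf1}$ is nonincreasing and decays exponentially. Number the jobs by $p$, and let $t_p$ be the time at which $\bar\theta$ reaches the start of job $p$. If this job has tree $I$, repetition number $M$ and pause length $L$, put
\[
z_p=x(t_p),\qquad \varphi_p=X_If(z_p),\qquad \lambda_p=\min\{1,M\gamma|\varphi_p|\}^{|I|-1}.
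\]
Let $B_p$ be the largest, at time $t_p$, of $\norm{\theta-\bar\theta\mathbf1}$, the errors $\norm{y_{ik}-y_{kk}}$, and the errors $|c_j-\varphi_p|$ of the owners of the leaves of $I$.

\begin{lemma}[Descent over one job]\label{lem:job}
There are $\gamma_0,\kappa,C>0$, and for every $B>0$ a constant $C_B$, all independent of $\gamma$, $\rho$ and $f\in\Cc$, with the following property. Suppose that $\gamma\le\gamma_0$, $z_p\in\Qc$, $B_p\le B$, and $\norm{\theta-\bar\theta\mathbf1}\le1/4$ at time $t_p$. Then there is $z_p^+\in\Qc$ such that
\begin{align}
&f(z_p^+)\le f(z_p)-\tfrac\gamma2\lambda_p\varphi_p^2,\qquad \norm{z_p^+-z_p}\le C\lambda_p|\varphi_p|,\label{eq:descent}\\
&\norm{z_{p+1}-z_p^+}\le C_BB_pe^{-\kappa L},\label{eq:error}\\
&\norm{x(t)-z_p}\le C|\varphi_p|+C_BB_pe^{-\kappa L}\quad\text{for } t\in[t_p,t_{p+1}].\label{eq:excursion}
\end{align}
\end{lemma}
\begin{proof}
Consider the ideal path from $z_p$ driven by the inputs $u_\alpha(\bar\theta,\varphi_p)$. It executes $G_I$ with $s=-\gamma\varphi_p$, and we let $z_p^+$ be its endpoint. Since $|\varphi_p|\le C$, Lemma~\ref{lem:maneuver} applies for small $\gamma$. Together with Taylor's formula, it gives
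\[
f(z_p^+)\le f(z_p)+\lambda_ps\varphi_p+C\lambda_ps^2=f(z_p)-\gamma(1-C\gamma)\lambda_p\varphi_p^2 .
\]
This and the displacement estimate of that lemma prove~\eqref{eq:descent} for small $\gamma_0$.

We compare the actual path with the ideal one. All clocks stay within $1/4$ of $\bar\theta$, so no input is active on $[t_p,t_p+L]$, and $x=z_p$ there. The copy errors obey a chain of stable filters with pole $-1$, and are at most $CB_pe^{-(t-t_p)/2}$ on this interval. We have $\chi_I(\theta_j)=1$ on $[t_p+5/4,\,t_p+L-5/4]$, and no other $\chi_{I'}$ is active during the job. As $\Gamma_I$ is Lipschitz on bounded sets, the owners' registers satisfy $|c_j-\varphi_p|\le C_BB_pe^{-L/2}$ at time $t_p+L$. They then stay constant until $t_{p+1}$.

The clock errors have also decayed exponentially in $L$. So there is $\kappa>0$, depending only on $\Gc$, such that the actual and ideal inputs differ by at most $C_BB_pe^{-2\kappa L}$ on $[t_p+L,t_{p+1}]$. This interval has length at most $CL$, and the ideal vector field has Lipschitz constant at most $C\gamma$. By Gr\"onwall's inequality, the two paths differ by at most $C_BB_pLe^{(C\gamma-2\kappa)L}$, where $C$ does not depend on $B$. Choosing $C\gamma_0\le\kappa/2$ gives~\eqref{eq:error}. Adding the path bound of Lemma~\ref{lem:maneuver} gives~\eqref{eq:excursion}.
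\end{proof}

\begin{proposition}[Global convergence]\label{prop:global}
Let $\gamma\le\gamma_0$. Along every solution of~\eqref{eq:alg} starting in $\Qc\times\Wc$, we have $X_If(x(t))\to0$ for all $I\in\Ic$. In particular, if $\norm{x_i}<R$ on $\Fc$ for all $i$ and the $X_I$, $I\in\Ic$, span every tangent space of $\Fc$, then $x(t)$ converges to the set of KKT points of~\eqref{eq:problem}.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:anytime}, $B_p$ is bounded, so Lemma~\ref{lem:job} applies for all large $p$. The errors in~\eqref{eq:error} are summable because $L_m\ge4\rho^m$. Since $f$ is bounded and Lipschitz on $\Qc$,~\eqref{eq:descent} gives $\sum_p\lambda_p\varphi_p^2<\infty$. As $\lambda_p\ge\min\{1,\gamma|\varphi_p|\}^{|I|-1}$, it follows that $\varphi_p\to0$. By~\eqref{eq:excursion}, the oscillation of $x$ over a round tends to zero. Every tree occurs in every round, so $X_If(x(t))\to0$. Under the spanning condition, $\nabla f$ is normal to $\Fc$ at each limit point.
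\end{proof}

\begin{proposition}[Overshoot and rate]\label{prop:rate}
Let $\gamma\le\gamma_0$. Let $x^*$ be a nondegenerate minimizer with $\norm{x_i^*}<R$ for all $i$, at which the short trees of $\Ic$ span $T_{x^*}\Fc$. There is $\rho_0>1$ such that, for $1<\rho<\rho_0$, algorithm~\eqref{eq:alg} has bounded overshoot at $x^*$ and $e(t)=O(t^{-1/\ell})$. Moreover, every solution with $x(t)\to x^*$ has error $O(t^{-1/\ell})$.

The number $\rho_0$ depends on $f\in\Cc$ and $x^*$ only through lower bounds on two quadratic forms on $T_{x^*}\Fc$: the Hessian of $f|_\Fc$ and $\sum_{I\text{ short}}X_IX_I^\top$.
\end{proposition}
\begin{proof}
There is $\mu>0$, depending only on these lower bounds, such that
\begin{equation}\label{eq:growth}
\mu\norm{x-x^*}^2\le f(x)-f(x^*)\le\frac1\mu\sum_{I\text{ short}}(X_If(x))^2
\end{equation}
on a ball $\Bc_0\subset\Qc$ around $x^*$. The Lagrangian equals $f$ on $\Fc$ and has zero gradient at $x^*$. Hence, for $x,x'\in\Qc$,
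\begin{equation}\label{eq:smooth}
|X_If(x)|\le C\norm{x-x^*},\qquad
|f(x)-f(x')|\le C\big(\norm{x-x^*}+\norm{x'-x^*}\big)\norm{x-x'}.
\end{equation}

\emph{Overshoot.} Define $w_0$ by setting all clocks to the start of a round $m_0$, $y_{ik}=(x_k^*,\nabla f_k(x_k^*))$ and $c=0$. Let $\varepsilon$ be the sum of $e^{-\kappa L}$ over all jobs from round $m_0$ on, and take $m_0$ large enough that $\varepsilon\le1$. Put
\[
\delta=\norm{x_0-x^*},\qquad \delta_p=\max_{0\le t\le t_p}\norm{x(t)-x^*}.
\]
Since $X_If(x^*)=0$, the convex hull property used in Lemma~\ref{lem:anytime} shows that $y$ and $c$ stay within $C\delta_p$ of their initial values up to time $t_p$. Thus $B_p\le C\delta_p$, which is bounded because $\Qc$ is compact.

By~\eqref{eq:descent},~\eqref{eq:error} and~\eqref{eq:smooth}, $f(z_{p+1})\le f(z_p)+C\delta_p^2e^{-\kappa L}$. Summing gives
\[
f(z_p)-f(x^*)\le C\delta^2+C\varepsilon\delta_p^2 .
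\]
If $z_p\in\Bc_0$, then~\eqref{eq:excursion},~\eqref{eq:growth} and~\eqref{eq:smooth} yield
\[
\norm{x(t)-x^*}\le C_1(\delta+\sqrt\varepsilon\,\delta_p)\qquad\text{for } t\in[t_p,t_{p+1}],
\]
with $C_1\ge1$ independent of $m_0$. Choose $m_0$ so that $C_1\sqrt\varepsilon\le1/2$, and let $2C_1\delta$ be smaller than the radius of $\Bc_0$. Induction gives $\delta_p\le2C_1\delta$ for all $p$. Also $\norm{\dot x}\le C\max_j|c_j|\le C\delta$. This proves~\eqref{eq:overshoot}.

\emph{Rate.} Consider a solution that eventually stays in $\Bc_0$. Let $\zeta_m$ be the decision at the start of round $m$, and let $v_m=f(\zeta_m)-f(x^*)$. Let $\Sigma_m$ be the sum of $\lambda_p\varphi_p^2$ over the jobs of that round. Since $e^{-\kappa L_m}=O(\rho^{-2m})$ and $\lambda_p\le1$, Lemma~\ref{lem:job} gives, for large $m$ and every job $p$ of the round,
\[
v_{m+1}\le v_m-\tfrac\gamma2\Sigma_m+O(\rho^{-2m}),\qquad
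\norm{z_p-\zeta_m}^2\le C\Sigma_m+O(\rho^{-2m}).
\]
For a short tree, either $\lambda_p=1$ or $|\varphi_p|<1/(\gamma M_m)$. In both cases $\varphi_p^2\le\lambda_p\varphi_p^2+O(\rho^{-2m})$. The functions $X_If$ are Lipschitz on $\Qc$, so~\eqref{eq:growth} gives
\[
\mu v_m\le C_2\Sigma_m+O(\rho^{-2m}),
\]
where $C_2$ does not depend on $\rho$, $f\in\Cc$, $x^*$ or the solution. With $b=\min\{1/2,\gamma\mu/(2C_2)\}$, we obtain
\[
v_{m+1}\le(1-b)v_m+O(\rho^{-2m}).
\]
Set $\rho_0=(1-b)^{-1/2}$. For $\rho<\rho_0$ it follows that $v_m=O(\rho^{-2m})$. By~\eqref{eq:excursion},~\eqref{eq:growth} and~\eqref{eq:smooth}, $\norm{x(t)-x^*}=O(\rho^{-m})$ throughout round $m$. That round ends at a time $O(\rho^{\ell m})$, which gives the rate $t^{-1/\ell}$.

For the solutions from $(x_0,w_0)$ considered above, these estimates hold from round $m_0$ on, with constants uniform in $x_0$. Hence $e(t)=O(t^{-1/\ell})$.
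\end{proof}

Combining the lower and upper bounds gives the main result.

\begin{theorem}[Solvability and optimal rate]\label{thm:main}
Under Assumption~\ref{as:reg}, the following hold for algorithms as defined in Section~\ref{sec:problem}.
\begin{enumerate}
\item[(a)] If $\nu=\infty$, no distributed anytime algorithm solves~\eqref{eq:problem} on any nonempty open subset of $\Fc$.
\item[(b)] If $\nu<\infty$, every regular point has a neighborhood $U$ on which a distributed anytime algorithm solves~\eqref{eq:problem}, with bounded overshoot for every cost $f^a$, $a\in U$. Its worst-case error decays exponentially if $\nu=0$, and is $O(t^{-1/\nu})$ if $\nu\ge1$.
\item[(c)] Let $1\le\nu<\infty$. If a distributed anytime algorithm has bounded overshoot for all $f^a$ with $a$ in an open set $U\subseteq\Fc$, then its worst-case error is $\Omega(t^{-1/\nu})$ at every regular $a\in U$.
\end{enumerate}
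\end{theorem}
\begin{proof}
Parts (a) and (c) are Propositions~\ref{prop:impossible} and~\ref{prop:lower}. For (b), choose $U$ with compact closure in the regular set, and use the cofactor moves. If $\nu=0$, apply Proposition~\ref{prop:zero}. Otherwise, let $\ell=\nu$ and let $\Ic$ consist of the trees of height at most $\nu$. Choose $R$ and $\Lambda$ so that $\norm{a_i}<R$ and $f^a\in\Cc$ for all $a$ in the closure of $U$. The Hessian of $f^a|_\Fc$ at $a$ is the identity, and the trees span $T_a\Fc$ uniformly over $U$. So Proposition~\ref{prop:rate} applies with one pair $(\gamma,\rho)$ for all $a\in U$. Bounded overshoot and $e(t)\to0$ imply (iii).
\end{proof}

\section{Computing the Depth}

For generic constraints, finiteness of the depth can be read from the graph. Call $j$ a \emph{hub} if $n|\Nc_j|>q$, that is, if its neighborhood has more variables than there are constraints. Say that the hubs \emph{connect} the network if, for every partition of $V$ into two nonempty sets, the neighborhood of some hub meets both.

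\begin{theorem}[Generic constraints]\label{thm:generic}
Fix $\Gc$, $n$, $q$ and an integer $k\ge q$. For Lebesgue-almost every choice of polynomial maps $h_1,\dots,h_N$ of degree at most $k$, every component $\Fc$ of $h^{-1}(0)$ satisfies Assumption~\ref{as:reg}. It has $\nu\le q-1$ if the hubs connect the network, and $\nu=\infty$ otherwise.
\end{theorem}
\begin{proof}
Let $E,E'$ be right inverses of $Dh(x)$ whose ranges are supported on $S$ and $T$, respectively. Write $v\in\Kc_{S\cup T}$ as $v_S+v_T$, with terms supported on $S$ and $T$, and put $\eta=Dh\,v_S$. Then $v=(v_S-E\eta)+(v_T+E'\eta)+(E-E')\eta$. Hence
\begin{equation}\label{eq:glue}
\Kc_{S\cup T}=\Kc_S+\Kc_T+\operatorname{range}(E-E').
\end{equation}

Call $(h,x)$ \emph{good} if two conditions hold. First, any $q$ columns of $Dh(x)$ are independent. Second, for any two hubs with intersecting neighborhoods $S$ and $T$, the trees of height at most $q-1$ in their cofactor fields, formed with $r_j=q$, span $\Kc_{S\cup T}(x)$. These fields satisfy $Dh\,X=0$ identically, so the trees always lie in $\Kc_{S\cup T}$. Goodness is therefore the nonvanishing of finitely many polynomials in $(h,x)$, each a sum of squares of minors.

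We check that none of these polynomials is zero. This is clear for the first condition. For a pair $S,T$, let $z$ be a scalar coordinate of an agent in $S\cap T$, and let $x'$ collect all other coordinates. Take
\[
h(x)=\psi(z)+Ax',\qquad \psi(z)=(z,z^2,\dots,z^q),
\]
with $A$ such that any $q$ columns of $Dh(0)$ are independent. Each of $S$ and $T$ has at least $q$ coordinates besides $z$, so there are constant right inverses $E,E'$ as above with zero $z$-component. Choosing each to be supported on $q$ coordinates, the fields
\[
X=\partial_z-E\psi'(z),\qquad Y=\partial_z-E'\psi'(z)
\]
are constant multiples of cofactor fields. We have $Y-X=(E-E')\psi'$, and bracketing $Y$ with $X$ a total of $l\ge1$ times gives $(E-E')\psi^{(l+1)}$. The vectors $\psi'(0),\dots,\psi^{(q)}(0)$ span $\real^q$. By~\eqref{eq:glue}, the second condition holds for this pair at $x=0$.

By Fubini's theorem, for almost every $h$ the points that are not good form a null set. By Sard's theorem and the coarea formula, almost every level set of such an $h$ is a regular level set in which good points have full measure. Goodness does not involve the constant term of $h$, so the same holds for the zero level set of almost every $h$. Fix such an $h$, a component $\Fc$, and a good regular point of $\Fc$. Only hubs have cofactor moves.

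Suppose the hubs connect the network. Their neighborhoods cover $V$ and can be ordered so that each meets an earlier one. Let $W$ be the union of an initial segment, and assume $\Kc_W\subseteq\Dc^{q-1}$. Let the next neighborhood $T$ meet an earlier one $S$. Both $W$ and $S\cup T$ contain $S$, so~\eqref{eq:glue} with $E=E'$ supported on $S$ gives
\[
\Kc_{W\cup T}=\Kc_W+\Kc_{S\cup T}\subseteq\Dc^{q-1}.
\]
By induction, $\Dc^{q-1}=\Kc_V$, so $\nu\le q-1$.

Otherwise, there is a partition $V=V_1\cup V_2$ that splits no hub neighborhood. Every cofactor move, and hence every tree, annihilates $\phi=\sum_{i\in V_1}h_i$. Choose $q+1$ coordinates meeting both parts, and a nonzero $v\in\ker Dh$ supported on them. All $q+1$ entries of $v$ are nonzero, and between $1$ and $q$ of them belong to $V_1$. Thus $D\phi\,v\ne0$, so the trees do not span the tangent space and $\nu=\infty$.
\end{proof}

\begin{example}[Affine constraints can be harder than nonlinear ones]
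For affine $h$, the cofactor moves are constant and their brackets vanish. So $\nu=0$ if the condition $\Dc=\ker Dh$ of~\cite{WMJ} holds, and $\nu=\infty$ if it does not.

Let $n=1$ and $q\ge3$. Let $\Gc$ be acyclic, with at least two non-leaf vertices, all of degree at least $q$. The hubs connect the network. Take an edge $\{i,j\}$ joining two hubs. Every neighborhood lies in one of two sets $S,T$ with $S\cup T=V$, $S\cap T=\{i,j\}$ and $|S|,|T|>q$. Wherever any $q$ columns of $Dh$ are independent,
\[
\dim\Dc\le(|S|-q)+(|T|-q)=d-(q-2)<d .
\]
On these graphs, generic affine constraints have $\nu=\infty$, so no algorithm exists. Generic polynomial constraints of degree $q$ have $1\le\nu\le q-1$, so an algorithm exists, and its optimal rate under bounded overshoot is polynomial.
\end{example}

\begin{example}[Orthogonality constraints]
Let $N>n$, and require $\sum_ix_ix_i^\top$ to equal the identity. Here $q=n(n+1)/2$ and $\Fc$ is a compact, connected Stiefel manifold. For $n\ge2$ we have $q>n$, so no agent can correct the constraints alone.

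Let $Z_{ik}$ be the Givens rotation $\dot x_i=x_k$, $\dot x_k=-x_i$, used for centralized optimization in~\cite{SC}. These fields span every tangent space, because $SO(N)$ acts transitively on $\Fc$. For distinct indices $[Z_{ik},Z_{kl}]=\pm Z_{il}$, and rotations of disjoint pairs commute. Rotations along edges are moves. Bisecting shortest paths expresses every $Z_{il}$, up to sign, as a tree of height at most $\lceil\log_2\operatorname{diam}\Gc\rceil$. By Proposition~\ref{prop:global}, on \emph{every} connected graph, algorithm~\eqref{eq:alg} with $R>1$ and small $\gamma$ converges to the KKT set from all of $\Fc\times\Wc$.

Now let $\Gc$ be the path $1,\dots,N$, and let $n\ge3$. We claim that
\[
\nu=\lceil\log_2n\rceil-1 .
\]
Work near a regular point at which any $n$ of the $x_i$ are independent. This condition is generic on $\Fc$, since it holds for the rows of a Vandermonde matrix after its columns are orthonormalized. Let $P$ have rows $x_i^\top$, $i\in\Nc_j$, so that $P$ has full row rank. A velocity in $\Kc_{\Nc_j}$ satisfies $P^\top\dot P+\dot P^\top P=0$. Then $\dot P$ vanishes on $\ker P$, so $\dot P=AP$ for some matrix $A$, which must be skew-symmetric. Hence $\Dc$ is spanned by the $Z_{il}$ with $|i-l|\le2$, and $\Dc^k$ by those with $|i-l|\le2^{k+1}$.

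The number of pairs with $0<l-i\le b$ is $\sum_{l=1}^N\min\{l-1,b\}$. This is less than $d$ for $b<n$ and equal to $d$ for $b=n$. For $b=n$ the corresponding fields are independent, by a vertex-removal argument familiar from~\cite{Ka}. In a vanishing linear combination, the component of agent $N$ combines at most $n$ independent vectors $x_i$, so the coefficients involving $N$ vanish. One then repeats the argument with $N-1$, and so on. Thus $\Dc^k$ is the whole tangent space exactly when $2^{k+1}\ge n$, which proves the claim.

The optimal rate under bounded overshoot is therefore $t^{-1}$ for $n=3,4$ and $t^{-1/2}$ for $n=5,\dots,8$, whatever the length $N>n$ of the path.
\end{example}

\section{Conclusions}

For separable analytic equality constraints, requiring an autonomous algorithm to be distributed and feasible from every auxiliary state imposes a nonholonomic constraint on the network. Near regular points, the derived length of that constraint decides whether the problem can be solved, and it gives the optimal rate under bounded overshoot. We have not treated inequality constraints, optimal rates at nonregular points, or the dependence of the constants on the size of the network. It also remains open whether the rate $t^{-1/\nu}$ can always be attained with bounded auxiliary states.

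\begin{thebibliography}{99}

\bibitem{MC} P. Mestres and J. Cort\'es, ``Distributed and anytime algorithm for network optimization problems with separable structure,'' arXiv:2309.03174, 2023.

\bibitem{AC} A. Allibhoy and J. Cort\'es, ``Control-barrier-function-based design of gradient flows for constrained nonlinear programming,'' \emph{IEEE Trans. Automatic Control}, 2024.

\bibitem{CC} A. Cherukuri and J. Cort\'es, ``Distributed generator coordination for initialization and anytime optimization in economic dispatch,'' \emph{IEEE Trans. Control of Network Systems}, 2015.

\bibitem{TLJD} X. Tan, C. Liu, K. H. Johansson, and D. V. Dimarogonas, ``A continuous-time violation-free multi-agent optimization algorithm and its applications to safe distributed control,'' arXiv:2404.07571, 2024.

\bibitem{LTWDJ} C. Liu, X. Tan, X. Wu, D. V. Dimarogonas, and K. H. Johansson, ``Achieving violation-free distributed optimization under coupling constraints,'' arXiv:2404.07609, 2024.

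\bibitem{WZCG} W. Wu, S. Zhu, C. Chen, and X. Guan, ``Distributed constraint-coupled resource allocation: Anytime feasibility and violation robustness,'' arXiv:2508.02164, 2025.

\bibitem{RWSS} Z. Ren, L. Wang, H. Su, and G. Shi, ``Distributed nonlinear equality-constrained optimization via feedback linearization and singular perturbation,'' arXiv:2607.25193, 2026.

\bibitem{WMJ} X. Wu, S. Magn\'usson, and M. Johansson, ``Distributed safe resource allocation using barrier functions,'' arXiv:2207.06009, 2022.

\bibitem{CE} Z. Costello and M. Egerstedt, ``From global linear computations to local interaction rules,'' arXiv:1311.5959, 2013.

\bibitem{MGE} S. Michalowsky, B. Gharesifard, and C. Ebenbauer, ``A Lie bracket approximation approach to distributed optimization over directed graphs,'' arXiv:1711.05486, 2017.

\bibitem{Br} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.

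\bibitem{Co} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Mathematics of Control, Signals, and Systems}, 1992.

\bibitem{MM} R. T. M'Closkey and R. M. Murray, ``Exponential stabilization of driftless nonlinear control systems using homogeneous feedback,'' \emph{IEEE Trans. Automatic Control}, 1997.

\bibitem{GZ} V. Grushkovskaya and A. Zuyev, ``Motion planning and stabilization of nonholonomic systems using gradient flow approximations,'' arXiv:2301.07205, 2023.

\bibitem{Je} F. Jean, ``Control of nonholonomic systems and sub-Riemannian geometry,'' arXiv:1209.4387, 2012.

\bibitem{SC} U. Shalit and G. Chechik, ``Coordinate-descent for learning orthogonal matrices through Givens rotations,'' in \emph{Int. Conf. on Machine Learning}, 2014.

\bibitem{Ka} G. Kalai, ``Hyperconnectivity of graphs,'' \emph{Graphs and Combinatorics}, 1985.

\end{thebibliography}

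\end{document}
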